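\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,noend,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\vars}{\operatorname{vars}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\expos}{\mathcal{E}^+}
\newcommand{\exneg}{\mathcal{E}^-}

\title{On the Exact Amount of Guardedness Needed to Learn Clauses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarded clauses can be fitted in polynomial time to straight examples, in which no signed relation name is repeated. The task becomes NP-hard once a name may occur twice. We determine, for every $r$, which clause shapes are efficiently PAC-learnable from examples in which each name occurs at most $r$ times. For $r\ge 3$, a language defined by shape is learnable if and only if every sufficiently long path of variables in its clauses has $r$ variables inside one literal. For $r=2$, it is learnable if and only if its chordless paths have bounded length. Arities are unrestricted. The positive half is unconditional, and the learner outputs a single clause. The negative half is unconditional for statistical query learners, and holds for all learners unless juntas can be learned in fixed polynomial time. The same condition, taken for all $r$, characterises the languages of linked rules that are learnable over databases of bounded degree.
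\end{abstract}

\section{Introduction}
\label{sec:intro}

A system for inductive logic programming (ILP) has to restrict the shape of the rules it looks for. It is therefore a basic question which restrictions make learning efficient.

Draghici, Gottlob and Lanzinger~\cite{DGL} proposed \emph{guardedness}: one literal, or a constant number $k$ of literals, must contain all variables of the clause. They showed that a $k$-guarded clause consistent with given examples can be found in polynomial time if the positive examples are \emph{straight}, meaning that no relation symbol occurs twice with the same sign. Without straightness, consistency for guarded clauses is NP-complete, and two occurrences per symbol suffice for the hardness proof.

Straightness is a severe assumption. An example that describes a person cannot mention both parents, and one that describes an order cannot list two items. This raises two questions. Does efficient learning really end at the second occurrence of a symbol? And is guardedness one convenient restriction among many, or is something like it necessary?

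We answer both questions in the model of probably approximately correct (PAC) learning, where the goal is to classify unseen examples. Call an example \emph{$r$-straight} if each symbol occurs in it at most $r$ times with each sign. A \emph{path} in a clause is a sequence of distinct variables in which consecutive variables share a literal. For each fixed $r\ge3$, our main result reads as follows.

\begin{quote}
\emph{A language of clauses defined by their shape is learnable in polynomial time from $r$-straight examples if and only if every sufficiently long path in its clauses contains $r$ variables that occur together in one literal.}
\end{quote}

The ``only if'' direction assumes that juntas are hard to learn. For statistical query learners it needs no assumption. Thus a weak form of guardedness is both necessary and sufficient, and the number of variables that must be guarded equals the number of repetitions allowed in the data.

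\begin{example}
\label{ex:intro}
Consider three families of rules. In each, $n$ is arbitrary and the relation symbols are unknown members of a large signature.
\[
\begin{array}{ll}
\text{chains:} & \mathsf{Goal}(x_1)\leftarrow R_1(x_1,x_2),\dots,R_{n-1}(x_{n-1},x_n)\\[.5ex]
\text{cliques:} & \mathsf{Goal}(x_1)\leftarrow \bigwedge_{i<j}R_{ij}(x_i,x_j)\\[.5ex]
\text{guarded chains:} & \mathsf{Goal}(x_1)\leftarrow G(x_1,\dots,x_n),R_1(x_1,x_2),\dots,R_{n-1}(x_{n-1},x_n)
\end{array}
\]
All three are learnable from straight examples. Chains are easy to evaluate, but they are hard to learn as soon as $r=2$. Cliques are hard to evaluate in general, yet they are learnable for $r=2$, and they become hard to learn at $r=3$. Guarded chains are learnable for every $r$.
\end{example}

\paragraph{Related Work}
Hardness results for learning a single clause go back to Haussler~\cite{Haussler}. Ten Cate, Funk, Jung and Lutz~\cite{CFJL} survey them and prove that no class of conjunctive queries containing the path queries is efficiently and properly learnable unless $\mathrm{RP}=\mathrm{NP}$. Cohen~\cite{Cohen93,Cohen95} gave hardness results that do not depend on the form of the hypothesis. In particular, clauses with a constant number of indeterminate variables are as hard to learn as DNF, so guardedness needs to be combined with a restriction on the data.

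The classical positive results concern determinate clauses of constant depth~\cite{MF,DMR} and clauses of constant locality~\cite{Cohen94}. Cohen~\cite{Cohen95} also considers bounding the indeterminacy together with the number of free variables. The languages shown learnable here may have arbitrarily many indeterminate variables in one connected component, and literals of any arity. Our algorithm is Valiant's elimination procedure~\cite{Valiant} applied to relational features, in the tradition of propositionalisation~\cite{LDG}. It avoids NP-hardness by a change of representation, as Pitt and Valiant~\cite{PV} did for DNF with few terms. What is new is the theorem that says exactly when small features suffice, together with the matching lower bound.

Chen and Valeriote~\cite{CV} classify the learnability of conjunctive queries when the database is fixed and the query is arbitrary. Classifications by the shape of the query are known for evaluation~\cite{Grohe,Marx}. As Example~\ref{ex:intro} shows, the boundary for learning is a different one. Our main combinatorial tool is a Ramsey-type theorem of Galvin, Rival and Sands~\cite{GRS}.

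\paragraph{Contributions}
\begin{enumerate}
\item For every $r\ge2$ we classify all languages defined by shape according to whether they are learnable from $r$-straight examples (Theorem~\ref{thm:main}).
\item The positive half rests on a Helly-type theorem for joins of tables with at most $r$ rows (Theorem~\ref{thm:helly}). Under our path condition, an empty join is always explained by a bounded number of columns.
\item For all fixed $k$ and $r$, a consistent clause can be found in polynomial time whenever a consistent $k$-guarded clause exists for a set of $r$-straight examples. Its size does not depend on the number of examples. The same holds for much larger languages, some of unbounded fractional hypertree width (Theorem~\ref{thm:alg} and Corollary~\ref{cor:examples}).
\item We extend the algorithm to large examples that are accessed with bounded recall. This gives a classification over databases of bounded degree, and a positive result for Datalog background knowledge (Section~\ref{sec:general}).
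\end{enumerate}

\paragraph{Structure}
Section~\ref{sec:prelims} fixes notation. Section~\ref{sec:hardness} proves the lower bounds. Section~\ref{sec:tract} contains the Helly-type theorem, the algorithm, the classification and its extensions. Section~\ref{sec:conclusion} lists open questions. The more routine proofs are in the appendix.

\section{Preliminaries}
\label{sec:prelims}

A \emph{clause} is a finite set of function-free literals. \emph{Examples} are ground clauses, and all other clauses are free of constants. A clause is \emph{definite} if it has exactly one positive literal, its \emph{head}. We write $C\vdash D$ if $C$ $\theta$-subsumes $D$, that is, if $C\theta\subseteq D$ for some substitution $\theta$. This relation is transitive. A clause is \emph{consistent} with sets $\expos,\exneg$ of examples if it subsumes every member of $\expos$ and no member of $\exneg$.

The \emph{signed name} of a literal consists of its relation symbol and its sign. An example is \emph{$r$-straight} if at most $r$ of its literals have any given signed name. The size $\|\sigma\|$ of a signature $\sigma$ is the number of its symbols plus the sum of their arities. As in~\cite{DGL}, the signature is part of the input. We write $[n]=\{1,\dots,n\}$.

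A \emph{language} is a set of clauses. It is \emph{structural} if it is closed under replacing the relation symbols of the literals of a clause by any pairwise distinct symbols of the same arities, keeping signs and arguments. This is what we mean by ``defined by shape''. Every condition on the hypergraph of a clause gives a structural language, and so do bounds on arity and the restriction to definite clauses.

The \emph{primal graph} of $C$ has vertex set $\vars(C)$, and two variables are adjacent if they occur in a common literal. Paths are simple paths in this graph. A path is \emph{chordless} if only consecutive variables on it are adjacent.

\begin{definition}[Unguarded Paths]
For $r\ge3$, a path in $C$ is \emph{$r$-unguarded} if no literal of $C$ contains $r$ of its variables. A path is \emph{$2$-unguarded} if it is chordless. Let $\lambda_r(C)$ be the largest number of variables on an $r$-unguarded path in $C$. A language is \emph{$r$-path-guarded} if $\lambda_r$ is bounded on it.
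\end{definition}

A literal contains at most two variables of a chordless path. Hence chordless paths are $r$-unguarded for every $r\ge2$, and $\lambda_2\le\lambda_3\le\cdots$. We use the following result twice. See~\cite{HMST} for nearly optimal bounds.

\begin{proposition}[\cite{GRS}]
\label{prop:grs}
For all $\ell$ and $t$ there is a number $g(\ell,t)$ such that every graph with a path on $g(\ell,t)$ vertices has a chordless path on $\ell$ vertices or a subgraph $K_{t,t}$, not necessarily induced.
\end{proposition}

A learner for $\LL$ is given $\sigma$, parameters $\varepsilon,\delta>0$, and a bound on the size of an unknown target $C\in\LL$ over $\sigma$. It draws examples $E$ over $\sigma$ from an unknown distribution, each labelled according to whether $C\vdash E$. With probability at least $1-\delta$ it must output a predictor with error at most $\varepsilon$. The predictor may be of any form that can be evaluated in polynomial time. We call $\LL$ \emph{learnable from $r$-straight examples} if some learner achieves this for all distributions on $r$-straight examples, in time polynomial in $\|\sigma\|$, the size bound, the size of the examples, $1/\varepsilon$ and $1/\delta$.

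A \emph{statistical query} (SQ) learner~\cite{Kearns} does not see examples. It asks for expectations of $[-1,1]$-valued functions of a labelled example and receives them up to an additive tolerance. We say \emph{SQ-learnable} if polynomially many queries of inverse polynomial tolerance suffice. Running time is not restricted in this definition.

A \emph{$k$-junta} is a function $\{0,1\}^n\to\{0,1\}$ that depends on at most $k$ coordinates. The known algorithms for learning juntas take time $n^{\Omega(k)}$, even under the uniform distribution; see~\cite{MOS}. Our only unproved assumption is that the exponent cannot be made independent of $k$.

\begin{quote}
\textbf{Junta hypothesis.} There is no constant $d$ such that, for every fixed $k$, the $k$-juntas are PAC-learnable under arbitrary distributions in time $O(n^d)$ with $\varepsilon=\delta=1/4$.
\end{quote}

The case $r=1$ needs no classification. The least general generalisation~\cite{Plotkin} of straight examples is again straight, and so has size $O(\|\sigma\|)$. It follows that all clauses are learnable from straight examples. From now on, $r\ge2$.

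\section{Hardness from Long Unguarded Paths}
\label{sec:hardness}

We show that a long $r$-unguarded path can simulate any $k$-junta with only $r$ ground literals per symbol. We have no control over the rest of the clause, so every other literal has to respect the same budget.

\subsection{Switching Systems}

Fix $k\ge1$ and put $m=2^k$.

\begin{definition}[Switching System]
A \emph{switching system} for a clause $C$ consists of the following.
\begin{itemize}
\item A set $X\subseteq\vars(C)$. We write $X_L=X\cap\vars(L)$ for $L\in C$.
\item For some of the literals, a \emph{slot} $(i,j)\in[m]\times[k]$ and two sets $T^0_L,T^1_L$ of at most $r$ assignments $X_L\to\{0,1\}$ each.
\item For every other literal, one set $T_L$ of at most $r$ such assignments.
\end{itemize}
A \emph{solution} at a matrix $b\in\{0,1\}^{m\times k}$ is a map $X\to\{0,1\}$ whose restriction to $X_L$ lies in $T_L^{b_{ij}}$ whenever $L$ has slot $(i,j)$, and in $T_L$ whenever $L$ has no slot. The system is of \emph{CNF type} if a solution exists exactly when $\bigwedge_i\bigvee_j b_{ij}$ holds. It is of \emph{DNF type} if a solution exists exactly when $\bigvee_i\bigwedge_j b_{ij}$ holds.
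\end{definition}

The first construction runs a two-state automaton along a path. Simulations of this kind are familiar from Cohen's work~\cite{Cohen95}.

\begin{lemma}
\label{lem:cnf}
If $C$ has a chordless path on $m(k+2)$ variables, then it has a switching system of CNF type whose set $X$ lies on that path.
\end{lemma}

\begin{proof}
Omit every $(k+2)$-th variable of the path and let $X$ be the rest. It consists of $m$ segments $u_{i,0},\dots,u_{i,k}$. Since the path is chordless, each $X_L$ either has at most one element or is of the form $\{u_{i,j-1},u_{i,j}\}$.

In the first case $L$ has no slot and $T_L$ contains all assignments. In the second case $L$ has slot $(i,j)$, and $T_L^c$ contains the assignments
\[
(u_{i,j-1},u_{i,j})\mapsto(a,\,a\vee c),\qquad a\in\{0,1\},
\]
subject to $a=0$ if $j=1$, and to $a\vee c=1$ if $j=k$. All these sets have at most two elements.

Every consecutive pair of a segment lies in some literal. A solution at $b$ must therefore send $u_{i,0}$ to $0$ and $u_{i,j}$ to $b_{i1}\vee\dots\vee b_{ij}$. This map is a solution exactly when it sends every $u_{i,k}$ to $1$.
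\end{proof}

The second construction uses the fact that an increasing chain of Boolean assignments to $r-1$ variables has at most $r$ members.

\begin{lemma}
\label{lem:dnf}
Let $t=(m+1)rmk$. Suppose that $X$ is the vertex set of a subgraph $K_{t,t}$ of the primal graph of $C$, and that no literal contains $r$ variables of $X$. Then $C$ has a switching system of DNF type on $X$.
\end{lemma}

\begin{proof}
Split $X$ into layers $W_0,\dots,W_m$, each with $rmk$ variables from either side of the $K_{t,t}$. Every layer is connected, and every variable of $X$ has a neighbour in every layer. For $i\in[m]$, let $\theta_i$ be $1$ on $W_0,\dots,W_{i-1}$ and $0$ on $W_i,\dots,W_m$. For every literal $L$ put
\[
T_L=\{\theta_i|_{X_L} : i\in[m]\}.
\]
Since $\theta_1\le\dots\le\theta_m$, we have $|T_L|\le|X_L|+1\le r$.

Suppose $\theta|_{X_L}\in T_L$ for all $L$. On any two adjacent variables of $X$, the map $\theta$ agrees with some $\theta_i$. So $\theta$ is constant on each layer, is $1$ on $W_0$, is $0$ on $W_m$, and does not increase from one layer to the next. Hence $\theta$ is one of $\theta_1,\dots,\theta_m$.

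Next choose pairwise distinct literals $L_{ij}$, for $(i,j)\in[m]\times[k]$, such that $L_{ij}$ meets both $W_{i-1}$ and $W_i$. This can be done greedily. The literals chosen so far cover fewer than $rmk$ variables of $X$. So $W_{i-1}$ has an uncovered variable, and we take a literal that contains this variable and one of its neighbours in $W_i$.

Give $L=L_{ij}$ the slot $(i,j)$, and put $T^1_L=T_L$ and $T^0_L=T_L\setminus\{\theta_i|_{X_L}\}$. Among $\theta_1,\dots,\theta_m$, only $\theta_i$ takes different values on $W_{i-1}$ and $W_i$. Thus $T_L^0$ excludes $\theta_i$ and none of the others. It follows that $\theta_i$ is a solution at $b$ exactly when $b_{i1}=\dots=b_{ik}=1$.
\end{proof}

\subsection{Reduction from Juntas}

We now turn switching systems into a prediction-preserving reduction~\cite{PW}.

\begin{lemma}
\label{lem:reduction}
Let $\LL$ be structural and not $r$-path-guarded, and fix $k$. For every $n\ge k$ there are a signature $\sigma$ of size $O(n)$ and a map $x\mapsto E_x$ from $\{0,1\}^n$ to $r$-straight examples over $\sigma$, computable in time $O(n^2)$, with the following property. For every $k$-junta $f$ there is a clause $C_f\in\LL$ over $\sigma$, with $O(1)$ literals and argument positions, such that
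\[
C_f\vdash E_x\iff f(x)=1 .
\]
The hidden constants depend only on $\LL$, $r$ and $k$. If all clauses of $\LL$ are definite, then the examples $E_x$ can be taken to be definite.
\end{lemma}

\begin{proof}
Choose $C\in\LL$ with a sufficiently long $r$-unguarded path. If $r=2$, Lemma~\ref{lem:cnf} applies. If $r\ge3$, apply Proposition~\ref{prop:grs} to the subgraph induced by the variables of the path. Its two outcomes are the hypotheses of Lemmas~\ref{lem:cnf} and~\ref{lem:dnf}. In all cases we obtain a switching system of CNF or DNF type whose set $X$ lies on the path. Neither $C$ nor the system depends on $n$.

A \emph{test} is one of the $2n+2$ functions $x_1,\neg x_1,\dots,x_n,\neg x_n,0,1$. The signature has a symbol $Q_L$ for each literal $L$ without a slot, and a symbol $Q_{L,z}$ for each literal $L$ with a slot and each test $z$. These symbols have the arity of $L$. For $\eta\colon X_L\to\{0,1\}$, let $\bar a_L(\eta)$ be the argument list of $L$ with the variables in $X_L$ replaced according to $\eta$ and all other variables replaced by $0$. The example $E_x$ consists of the atoms
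\[
Q_L(\bar a_L(\eta))\ \text{ for }\eta\in T_L,
\qquad
Q_{L,z}(\bar a_L(\eta))\ \text{ for }\eta\in T_L^{z(x)},
\]
each taken with the sign of $L$. It is $r$-straight.

Using its truth table, we can write a $k$-junta $f$ as $\bigwedge_{i\le m}\bigvee_{j\le k}z_{ij}$, and also as $\bigvee_{i\le m}\bigwedge_{j\le k}z_{ij}$, for suitable tests $z_{ij}$. Take the form that matches the type of the system. Obtain $C_f$ from $C$ by giving each literal $L$ the symbol $Q_{L,z_{ij}}$ if it has slot $(i,j)$, and the symbol $Q_L$ otherwise. These symbols are pairwise distinct, so $C_f\in\LL$. The substitutions that map $C_f$ into $E_x$ are exactly the solutions at the matrix $(z_{ij}(x))$, extended by $0$ outside $X$. This proves the equivalence.

Finally, suppose that the clauses of $\LL$ are definite. The head of $C$ contains at most $r$ variables of the path. By starting with a longer path and passing to a subpath, we may assume that it contains none. Then the head has no slot and contributes exactly one literal to $E_x$.
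\end{proof}

\begin{theorem}
\label{thm:hard}
Let $\LL$ be structural and not $r$-path-guarded. Then $\LL$ is not SQ-learnable from $r$-straight examples. Under the junta hypothesis, it is not learnable from $r$-straight examples. If its clauses are definite, both statements hold for definite $r$-straight examples.
\end{theorem}

\begin{proof}
Suppose a learner and its predictors run in time bounded by a polynomial of degree $d$. For any fixed $k$, we can learn $k$-juntas by replacing each input $x$ with $E_x$. This takes time $O(n^{d+3})$, which contradicts the junta hypothesis. The SQ statement follows by applying Lemma~\ref{lem:reduction} to parities of $k$ coordinates, as in~\cite{BFJKMR}. The calculation is in Appendix~\ref{app:hard}.
\end{proof}

\section{Tractability for Path-Guarded Languages}
\label{sec:tract}

We now show that long unguarded paths are the only obstacle to learning, with the same value of $r$ as in the lower bound.

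\subsection{Small Witnesses for Non-Subsumption}
\label{sec:helly}

An \emph{$r$-table system} for $C$ gives each literal $L\in C$ a set $R_L$ of at most $r$ assignments of constants to $\vars(L)$. We call these assignments \emph{rows}. A set $U\subseteq\vars(C)$ is \emph{satisfiable} if there is an assignment $\alpha$ on $U$ such that every $R_L$ has a row that agrees with $\alpha$ on $U\cap\vars(L)$. Note that all literals take part in this condition, including those that are only partly inside $U$. Subsets of satisfiable sets are satisfiable.

\begin{theorem}
\label{thm:helly}
For all $r,\ell\ge2$ there is a number $h=h(r,\ell)$ with the following property. If $\lambda_r(C)<\ell$, then in every $r$-table system for $C$, every minimal unsatisfiable set has at most $h$ variables.
\end{theorem}

The idea is as follows. A large minimal unsatisfiable set has many assignments that fail at only one variable. We arrange some of them in a sequence, and connect the failures of consecutive assignments by short paths on which the two assignments differ. We also ensure that the variables of each path keep one value from then on. A literal that meets $c$ well-separated paths then needs $c+1$ different rows, so $c\le r-1$. This produces a long $r$-unguarded path.

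\begin{proof}
Put $m=2g(\ell,3\ell^2)$. Choose $N$ so large that starting from $N-1$ and applying the map $y\mapsto(y-r-\ell)/r^\ell$ up to $m$ times always gives a value above $r+\ell$. Let $h=(r+1)^N$, and suppose that $U$ is a minimal unsatisfiable set with $|U|>h$.

From now on we ignore all variables outside $U$. That is, $\vars(L)$ stands for $\vars(L)\cap U$, rows are restricted accordingly, and paths lie in the subgraph of the primal graph induced by $U$. For each $u\in U$, fix a literal containing $u$, and let $D_u$ be the set of values that its rows give to $u$. Then $|D_u|\le r$.

For an assignment $\alpha$ on $U$, let $F(\alpha)$ be the set of literals $L$ with $\alpha|_{\vars(L)}\notin R_L$. This set is never empty. Call $\alpha$ a \emph{near-solution at $v$} if every $R_L$ has a row that agrees with $\alpha$ on $\vars(L)\setminus\{v\}$. In that case $\alpha(u)\in D_u$ for all $u\ne v$. By the minimality of $U$, there is a near-solution $\gamma_v$ at every $v\in U$.

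\medskip\noindent\emph{Step 1: ordering the near-solutions.}
We choose distinct variables $v_1,\dots,v_N$ and values $a_i\in D_{v_i}$ such that $\gamma_{v_j}(v_i)=a_i$ whenever $i<j$. Start with all of $U$ as candidates. In round $i$, remove any candidate $v_i$, group the remaining candidates $v$ by the value $\gamma_v(v_i)$, keep a largest group, and let $a_i$ be its value. After round $i$ at least $(r+1)^{N-i}$ candidates remain, so all $N$ rounds succeed.

Let $S_j$ be the set of near-solutions $\alpha$ at $v_j$ that satisfy $\alpha(v_i)=a_i$ for all $i\le j$. It is not empty, because we may reset the value of $\gamma_{v_j}$ at $v_j$. Choose $\alpha_j\in S_j$ with $|F(\alpha_j)|$ as small as possible. Then $\alpha_j(u)\in D_u$ for all $u\in U$.

\medskip\noindent\emph{Step 2: connecting two failures.}
Let $i<j$ and $L\in F(\alpha_i)$, and suppose that $\alpha_i$ and $\alpha_j$ differ somewhere on $\vars(L)$. Let $\Delta=\{u:\alpha_i(u)\ne\alpha_j(u)\}$. We claim that some path inside $\Delta$, with fewer than $\ell$ variables, leads from a variable of $L$ to a variable of a literal in $F(\alpha_j)$.

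The variables of a literal are pairwise adjacent, so each literal meets at most one component of the subgraph induced by $\Delta$. Let $K$ be the component that meets $L$, and suppose that $K$ meets no literal of $F(\alpha_j)$. Define $\alpha$ to be $\alpha_j$ on $K$ and $\alpha_i$ elsewhere. On a literal that meets $K$, the assignment $\alpha$ coincides with $\alpha_j$, and so it is a row. On every other literal it coincides with $\alpha_i$. Hence $\alpha$ is a near-solution at $v_i$ and $F(\alpha)\subseteq F(\alpha_i)\setminus\{L\}$. Moreover $v_1,\dots,v_i\notin\Delta$, so $\alpha\in S_i$. This contradicts the choice of $\alpha_i$.

So $K$ meets some $L'\in F(\alpha_j)$. A shortest path in $K$ from $\vars(L)$ to $\vars(L')$ is chordless, and therefore has fewer than $\ell$ variables. It may consist of a single variable.

\medskip\noindent\emph{Step 3: a chain of short paths.}
We construct indices $j_0<\dots<j_{m+1}$, literals $L_0,\dots,L_{m+1}$ and paths $P_1,\dots,P_{m+1}$. Writing $\beta_p=\alpha_{j_p}$ and $w_p=v_{j_p}$, we require that $L_p\in F(\beta_p)$ and that
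\begin{enumerate}
\item[(a)] $P_p$ has fewer than $\ell$ variables and leads from $\vars(L_{p-1})$ to $\vars(L_p)$;
\item[(b)] $\beta_{p-1}(u)\ne\beta_p(u)$ for all $u\in P_p$;
\item[(c)] all $\beta_q$ with $q>p$ agree on $P_p$, and $w_q\notin P_p$ for $q>p$.
\end{enumerate}
We keep a pool $J_p$ from which all later indices are drawn. Start with $j_0=1$, any $L_0\in F(\alpha_1)$, and $J_0=\{2,\dots,N\}$.

Consider round $p\ge1$. At most $r$ indices $j\in J_{p-1}$ are such that $\alpha_j$ agrees with $\beta_{p-1}$ on $\vars(L_{p-1})$. Indeed, for such a $j$, some row of $R_{L_{p-1}}$ agrees with $\beta_{p-1}$ outside $v_j$. As $L_{p-1}\in F(\beta_{p-1})$, this row differs from $\beta_{p-1}$ exactly at $v_j$. Different indices therefore give different rows.

Let $j_p$ be the least index in $J_{p-1}$ that is not of this kind. Step~2 provides $L_p$ and $P_p$ satisfying (a) and (b). Remove from the pool the at most $r+1$ indices $j\le j_p$, and the at most $\ell-1$ indices $j$ with $v_j\in P_p$. Group the remaining indices by the restriction of $\alpha_j$ to $P_p$, and let $J_p$ be a largest group. This ensures (c). Since $|J_p|\ge(|J_{p-1}|-r-\ell)/r^\ell$, the choice of $N$ allows $m+1$ rounds.

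The definition of the sets $S_j$ gives one more property:
\begin{enumerate}
\item[(d)] all $\beta_q$ with $q\ge p$ agree at $w_p$.
\end{enumerate}

\noindent\emph{Step 4: a long path with separated variables.}
Let $W$ be the set of variables on $P_1,\dots,P_m$. The \emph{level} of $u\in W$ is the least $p$ with $u\in P_p$. By (b) and (c), $P_p$ and $P_q$ are disjoint if $q\ge p+2$. So every variable of $P_p$ has level $p-1$ or $p$.

The last variable of $P_p$ and the first variable of $P_{p+1}$ both occur in $L_p$, so they are equal or adjacent. Hence $W$ is connected by edges whose ends differ in level by at most two. It contains a variable of level $1$ and a variable of level at least $m-1$. A path of such edges between these two has at least $m/2=g(\ell,3\ell^2)$ variables.

There is no chordless path on $\ell$ variables. By Proposition~\ref{prop:grs}, $W$ therefore contains a complete bipartite subgraph with $3\ell^2$ variables on each side. Pick $\ell$ variables alternately from the two sides, so that their levels differ pairwise by at least two. This is possible because each level has fewer than $\ell$ variables, so each pick rules out fewer than $3\ell$ variables. The chosen variables form a path $P$.

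\medskip\noindent\emph{Step 5: counting rows.}
Suppose a literal $L$ contains variables $u_1,\dots,u_c$ of $P$, with levels $p_1<\dots<p_c$. For $0\le q\le m+1$, fix a row $\eta_q\in R_L$ that agrees with $\beta_q$ on $\vars(L)\setminus\{w_q\}$. We claim that for each $i\in[c]$ there is $q_i\in\{p_i-1,p_i\}$ with
\begin{equation}
\label{eq:change}
\eta_{q_i}(u_i)\ne\eta_q(u_i)\qquad\text{for all }q>p_i .
\end{equation}
Write $u=u_i$ and $p=p_i$. By (c), there is a value $b$ with $\eta_q(u)=\beta_q(u)=b$ for all $q>p$. By (b) and (d) we have $u\ne w_{p-1}$, and so $\eta_{p-1}(u)=\beta_{p-1}(u)$. If this value is not $b$, take $q_i=p-1$. Otherwise $\beta_p(u)\ne b=\beta_{p+1}(u)$ by (b). Then $u\ne w_p$ by (d), so $\eta_p(u)=\beta_p(u)\ne b$, and we take $q_i=p$.

For $i<i'$ we have $q_{i'}\ge p_{i'}-1>p_i$, and also $m+1>p_c$. By~\eqref{eq:change}, the rows $\eta_{q_1},\dots,\eta_{q_c},\eta_{m+1}$ are pairwise distinct. Hence $c\le r-1$.

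So no literal contains $r$ variables of $P$. For $r\ge3$, this makes $P$ an $r$-unguarded path on $\ell$ variables, contrary to $\lambda_r(C)<\ell$. For $r=2$, it contradicts the fact that consecutive variables of $P$ share a literal.
\end{proof}

Since arities are unbounded, there are exponentially many clauses even with one literal. Our features must therefore also limit the number of argument positions that matter.

\begin{definition}[Patterns]
A \emph{$w$-pattern} is a clause with at most $w$ literals, in which at most $w$ argument positions hold a variable that occurs more than once in the clause. A \emph{witness} for $C\nvdash E$ is a clause $P$ with $P\vdash C$ and $P\nvdash E$.
\end{definition}

A small unsatisfiable set can be turned into a witness by keeping a few literals and replacing all but a few of their arguments with fresh variables. Appendix~\ref{app:tract} gives the details, and a direct argument for $k$-guarded clauses.

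\begin{lemma}
\label{lem:witness}
For all $r,\ell\ge2$ there is a number $w$ such that the following holds. If $\lambda_r(C)<\ell$, the example $E$ is $r$-straight and $C\nvdash E$, then some $w$-pattern is a witness for $C\nvdash E$. For $k$-guarded $C$ one can take $w=k+2r^{k+1}$.
\end{lemma}

\subsection{A Polynomial-Time Algorithm}
\label{sec:alg}

Algorithm~\ref{alg} collects the patterns that subsume all positive examples. It depends on the target language only through the constant $w$ from Lemma~\ref{lem:witness}.

\begin{algorithm}[t]
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
\SetKw{Reject}{reject}
\Input{A signature $\sigma$ and sets $\expos,\exneg$ of examples over $\sigma$.}
\Output{A clause consistent with $\expos,\exneg$, or rejection.}
$\mathcal P\leftarrow$ all $w$-patterns over $\sigma$, up to renaming of variables\;
\For{$E\in\expos$}{
  remove from $\mathcal P$ every $P$ with $P\nvdash E$\;
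}
$H\leftarrow$ the union of variable-disjoint copies of the members of $\mathcal P$\;
\If{every $E\in\exneg$ has some $P\in\mathcal P$ with $P\nvdash E$}{
  \Return $H$\;
}
\Reject\;
\caption{Elimination of $w$-patterns.}
\label{alg}
\end{algorithm}

\begin{theorem}
\label{thm:alg}
Let $\LL$ be $r$-path-guarded. For a suitable constant $w$, Algorithm~\ref{alg} runs in polynomial time and has the following property. If the examples are $r$-straight and some clause of $\LL$ over $\sigma$ is consistent with them, then it returns a consistent clause of size polynomial in $\|\sigma\|$. Moreover, $\LL$ is learnable and SQ-learnable from $r$-straight examples.
\end{theorem}

\begin{proof}
Take $w$ from Lemma~\ref{lem:witness}. A $w$-pattern is specified by at most $w$ signed names, at most $w$ argument positions, and a partition of these positions. So there are $M=O(\|\sigma\|^{2w})$ patterns, and they can be listed in polynomial time. To decide $P\vdash E$, we try the at most $(|E|+1)^w$ maps from the literals of $P$ to those of $E$. Since the copies in $H$ share no variables, $H\vdash E$ holds exactly when every $P\in\mathcal P$ subsumes $E$. Thus $H$ can be evaluated in polynomial time, and any returned clause is consistent.

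For $C\in\LL$ over $\sigma$ and $r$-straight $E$, Lemma~\ref{lem:witness} and transitivity give
\begin{equation}
\label{eq:conj}
C\vdash E\iff P\vdash E\ \text{ for every $w$-pattern $P$ with }P\vdash C .
\end{equation}
If $C$ is consistent with the examples, then all patterns that subsume $C$ survive the loop. By~\eqref{eq:conj}, each negative example fails one of them. So the algorithm returns $H$.

Equation~\eqref{eq:conj} also says that the target is a conjunction of some of the $M$ Boolean features ``$P\vdash E$''. There are at most $2^M$ such conjunctions. Hence running the algorithm on $O((M+\log(1/\delta))/\varepsilon)$ random examples is a PAC learner. Conjunctions are SQ-learnable under every distribution~\cite{Kearns}, which gives the last claim.
\end{proof}

Together with the lower bounds, this gives the classification.

\begin{theorem}
\label{thm:main}
Let $r\ge2$ and let $\LL$ be a structural language. The following are equivalent.
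\begin{enumerate}
\item $\LL$ is $r$-path-guarded.
\item There is a $w$ such that, for all $C\in\LL$ and all $r$-straight $E$ with $C\nvdash E$, some $w$-pattern is a witness.
\item $\LL$ is SQ-learnable from $r$-straight examples.
\end{enumerate}
These conditions imply the next one, and under the junta hypothesis they are equivalent to it.
\begin{enumerate}
\setcounter{enumi}{3}
\item $\LL$ is learnable from $r$-straight examples.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:witness} shows that (1) implies (2). The proof of Theorem~\ref{thm:alg} derives (3) and (4) from (2) alone. By Theorem~\ref{thm:hard}, (3) implies (1), and so does (4) under the junta hypothesis.
\end{proof}

So, under the junta hypothesis, Algorithm~\ref{alg} learns every structural language that any polynomial-time algorithm can learn from $r$-straight examples. By Kearns' simulation of statistical queries~\cite{Kearns}, these languages remain learnable under random classification noise.

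\paragraph{Applying the criterion}
A clause has \emph{fractional cover number} at most $k$ if its literals can be given non-negative weights with sum at most $k$, so that the literals containing any given variable have total weight at least one~\cite{GM}. This generalises $k$-guardedness. Guards can also be nested. A clause without variables has \emph{guard depth} $0$. A clause has guard depth at most $d+1$ if each of its connected components has a literal such that erasing the variables of that literal from all argument lists leaves the component with guard depth at most $d$. Finally, a clause is \emph{$t$-wise guarded} if every set of at most $t$ of its variables lies in one literal. The case $t=2$ corresponds to loose guardedness~\cite{vB}.

\begin{corollary}
\label{cor:examples}
For learning from $r$-straight examples the following hold. The negative statements assume the junta hypothesis.
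\begin{enumerate}
\item Clauses of bounded fractional cover number, and clauses of bounded guard depth, are learnable for every $r$.
\item For $t\ge2$, the $t$-wise guarded clauses are learnable if and only if $r\le t$.
\item A structural language whose arities are all below $r$ is learnable if and only if its primal graphs have bounded tree-depth.
\item Some structural language of unbounded fractional hypertree width is learnable for every $r$.
\end{enumerate}
\end{corollary}

The second item shows that every increase of $r$ strictly shrinks the family of learnable languages.

\paragraph{The form of the hypothesis}
The clause $H$ need not belong to $\LL$. This cannot be avoided unless $\mathrm P=\mathrm{NP}$, since the examples in the NP-hardness proof of~\cite{DGL} for guarded clauses are $2$-straight.\footnote{It is remarked in~\cite{DGL} that every clause consistent with the examples of that reduction is guarded. This overlooks clauses with several variable-disjoint copies of the guard. In the notation used there, $\bigvee_j\bigl(G(x_j,y_j)\vee A_j(x_j)\vee G(x'_j,y'_j)\vee B_j(y'_j)\bigr)$ is consistent whenever no input string consists only of $*$. The NP-completeness theorem is not affected.}

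If all examples are definite and $\expos\neq\emptyset$, then $H$ can be made Horn. All its positive literals have the same symbol, and any substitution into a definite example unifies them. Applying their most general unifier gives a Horn clause that subsumes the same definite examples as $H$.

If only prediction matters, it is enough that the positive examples are $r$-straight, because the predictor can reject every example that is not.

\subsection{Generalisation to Large Databases and Background Knowledge}
\label{sec:general}

The argument does not need relations to be small. It needs only that few tuples are relevant to each literal. The following definition combines the depth and input bounds of Muggleton and Feng~\cite{MF} with the recall bound of Progol's mode declarations~\cite{Progol}.

\begin{definition}[Bounded Recall]
A clause $C$ is \emph{$(i,j,\rho)$-accessible} in an example $E$ if each $L\in C$ can be given a depth in $[i]$ and at most $j$ \emph{input positions}, so that
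\begin{enumerate}
\item every variable at an input position of $L$ occurs in a literal of smaller depth, and
\item for each choice of constants at the input positions of $L$, at most $\rho$ literals of $E$ with the signed name of $L$ have these constants.
\end{enumerate}
\end{definition}

\begin{theorem}
\label{thm:recall}
Fix $i,j,\rho$ and let $\LL$ be $r$-path-guarded for $r=\max\{2,\rho^{1+j+\dots+j^{i-1}}\}$. Then, for a suitable $w$, Algorithm~\ref{alg} learns $\LL$ in polynomial time under every distribution on examples in which the target is $(i,j,\rho)$-accessible.
\end{theorem}

The proof is in Appendix~\ref{app:tract}. The learner does not need to know the depths or the input positions.

A definite example can be read as a database, given by its negative literals, together with one fact to be derived. It has \emph{degree} at most $d$ if no constant occurs in more than $d$ tuples of any one relation of this database. The database may be arbitrarily large. A \emph{linked rule} is a definite clause in which every literal is joined to the head by a sequence of literals, consecutive members of which share a variable.

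\begin{corollary}
\label{cor:degree}
Assume the junta hypothesis. A structural language of linked rules is learnable from definite examples of degree at most $d$, for every fixed $d$, if and only if it is $r$-path-guarded for every $r$. The ``if'' direction is unconditional.
\end{corollary}

\begin{proof}
Suppose the language is $r$-path-guarded for every $r$, and let $\lambda_2<\ell$ on it. Shortest paths are chordless, so every literal is reached from the head in fewer than $\ell$ steps between literals that share a variable. Give the head depth $1$ and no inputs. Give a literal at distance $p\ge1$ the depth $p+1$, and one input position holding a variable that it shares with a literal at distance $p-1$. The rule is then $(\ell,1,d)$-accessible in every definite example of degree at most $d$, and Theorem~\ref{thm:recall} applies. The converse follows from Theorem~\ref{thm:hard}, since definite $r$-straight examples have degree at most $r$.
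\end{proof}

\paragraph{Background knowledge}
The role of background knowledge with variables, and whether it has to be guarded, was left open in~\cite{DGL}. Theorem~\ref{thm:recall} gives an answer when the background knowledge is used to saturate the examples.

Let $B$ be a Datalog program whose head relations have arity at most $j$. Let $B(E)$ be $E$ extended, as negative literals, by all facts that $B$ derives from the atoms of the negative literals of $E$. Label $E$ according to whether $C\vdash B(E)$. Suppose that $E$ is $r$-straight and that every variable of $C$ occurs in a literal whose symbol is not a head relation of $B$. Give these literals depth $1$ and no inputs. Give all other literals depth $2$, with every position as an input. Then $C$ is $(2,j,r)$-accessible in $B(E)$.

In particular, $k$-guarded clauses whose guards are not defined by $B$ are learnable from $r$-straight examples, for all fixed $j,k,r$, provided that $B(E)$ can be computed in polynomial time. This is the case if the rules of $B$ have a bounded number of variables. The program $B$ may be recursive and need not be guarded.

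\section{Conclusion \& Outlook}
\label{sec:conclusion}

When relation names repeat at most $r$ times in the data, one combinatorial condition decides which clause shapes can be learned. For $r\ge3$, every long path must have $r$ variables under a common guard. If the condition holds, elimination of small patterns succeeds. If it fails, the language encodes arbitrary juntas.

Three questions remain. First, our general bound on $w$ is very large. For $k$-guarded clauses the running time has exponent $O(r^{k+1})$, and we do not know the best exponent in either case. Second, the lower bounds rename relation symbols, so they say nothing about languages that force a symbol to be reused within a clause. Third, we use subsumption throughout. It would be interesting to know what replaces path-guardedness when the learned rule may be applied recursively.

\appendix

\section{Full proofs for Section~\ref{sec:hardness}}
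\label{app:hard}

\begin{proof}[Proof of the SQ statement of Theorem~\ref{thm:hard}]
Suppose $\LL$ has an SQ learner, and set $\varepsilon=\delta=1/4$. There is a constant $d$ such that, for every fixed $k$, the learner makes $q=O(n^d)$ queries of tolerance at least $\tau$ on the instances of Lemma~\ref{lem:reduction}, where $1/\tau=O(n^d)$. Fix $k>3d$. Let $x$ be uniform in $\{0,1\}^n$, write labels as $\pm1$, and let the target represent a parity $\chi_S$ with $|S|=k$.

A query can be written as $\varphi(E_x,y)=\varphi_0(x)+y\varphi_1(x)$ with $|\varphi_1|\le1$. Its expectation is $\mathbb E[\varphi_0]+\mathbb E[\varphi_1\chi_S]$. Let the oracle answer $\mathbb E[\varphi_0]$ whenever this is within the tolerance, and the true value otherwise. By Parseval's identity, the first answer is allowed for all but at most $\tau^{-2}$ sets $S$.

Fix the random choices of the learner, and consider the run in which every query is answered by $\mathbb E[\varphi_0]$. This is the actual run for all but at most $q\tau^{-2}$ sets $S$. A predictor with error at most $1/4$ has correlation at least $1/2$ with $\chi_S$. By Parseval's identity again, the output of this run achieves that for at most four sets $S$. For a uniformly random $S$, the learner therefore succeeds with probability at most $(q\tau^{-2}+4)/\binom nk$. This tends to $0$ as $n$ grows, a contradiction.
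\end{proof}

\section{Full proofs for Section~\ref{sec:tract}}
\label{app:tract}

A \emph{fragment} of $C$ is a pair $(C',\Pi)$, where $C'\subseteq C$ and $\Pi$ is a set of argument positions of literals in $C'$. A \emph{match} of the fragment in $E$ is a map $\mu\colon C'\to E$ that preserves signed names and gives the same constant to any two positions of $\Pi$ that hold the same variable.

Replace the argument at each position of $C'$ outside $\Pi$ by its own fresh variable. The resulting clause subsumes $C$, and it subsumes $E$ exactly when the fragment has a match. So a fragment with $|C'|,|\Pi|\le w$ and no match yields a $w$-pattern that is a witness for $C\nvdash E$.

\begin{lemma}
\label{lem:fragment}
Let $\lambda_r(C)<\ell$, let $h=h(r,\ell)$, and let $E$ be any example with $C\nvdash E$. For each $L\in C$, let $E_L$ be a set of at most $r$ literals of $E$ with the signed name of $L$. Then there is a fragment $(C',\Pi)$ with $|C'|,|\Pi|\le(h+r^h)(h+2r)$ that has no match $\mu$ satisfying $\mu(L)\in E_L$ for all $L\in C'$.
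\end{lemma}

\begin{proof}
The sets $R_L=\{\eta: L\eta\in E_L\}$ of assignments to $\vars(L)$ form an $r$-table system. Since $C\nvdash E$, the set $\vars(C)$ is unsatisfiable. By Theorem~\ref{thm:helly} there is an unsatisfiable set $U$, possibly empty, with $|U|\le h$.

For each $u\in U$ choose a literal $L_u$ containing $u$. Call an assignment $\alpha$ on $U$ \emph{plausible} if, for every $u\in U$, some row of $R_{L_u}$ gives $u$ the value $\alpha(u)$. There are at most $r^h$ plausible assignments. For each of them, choose a literal $L_\alpha$ such that no row of $R_{L_\alpha}$ agrees with $\alpha$ on $U\cap\vars(L_\alpha)$. Let $C'$ consist of all the literals $L_u$ and $L_\alpha$.

For each $L\in C'$, put two kinds of positions into $\Pi$. First, take one position of each variable in $U\cap\vars(L)$. Second, for each member of $E_L$ that is not an instance of $L$, take two positions at which $L$ has the same variable and that member has different constants. The size bounds hold.

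Suppose $\mu$ is a match with $\mu(L)\in E_L$ for all $L\in C'$. By the positions of the second kind, $\mu(L)=L\eta_L$ for some row $\eta_L\in R_L$. By the positions of the first kind, these rows agree with one another on $U$. They therefore define an assignment $\alpha$ on $U$, which is plausible. But then $\eta_{L_\alpha}$ agrees with $\alpha$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:witness}]
For the first statement, apply Lemma~\ref{lem:fragment} with $E_L$ equal to the set of all literals of $E$ that have the signed name of $L$.

Now let $C$ be $k$-guarded. Start with the fragment that consists of the guards and no positions. There are at most $r^k$ maps from the guards to $E$ that preserve signed names. We enlarge the fragment once for each such map, so that the map cannot be extended to a match.

If the map is not induced by a substitution, add two positions of the guards that hold the same variable and receive different constants. Otherwise the map determines a substitution $\theta$ on all of $\vars(C)$, and $L\theta\notin E$ for some $L\in C$. Add $L$. For each of the at most $r$ literals of $E$ with the signed name of $L$, add a position of $L$ at which that literal differs from $L\theta$, together with a position of the same variable in a guard.

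The final fragment has no match. It has at most $k+r^k$ literals and at most $2r^{k+1}$ positions.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:examples}]
We apply Theorem~\ref{thm:main}. Since $\lambda_2\le\lambda_3$, it suffices to treat $r\ge3$ in items (1) and (4).

(1) Each literal contains at most $r-1$ variables of an $r$-unguarded path. Summing the cover condition over the variables of the path gives $\lambda_r\le k(r-1)$ for fractional cover number $k$. For guard depth $d$ we show $\lambda_r\le r^d-1$ by induction. An $r$-unguarded path lies in one component. Erasing the variables of the chosen literal removes at most $r-1$ variables from the path and leaves at most $r$ subpaths, each of them $r$-unguarded. So the path has at most $(r-1)+r(r^{d-1}-1)=r^d-1$ variables.

(2) The primal graph of a $t$-wise guarded clause is complete, so $\lambda_2\le2$. For $3\le r\le t$ we have $\lambda_r\le r-1$. For $r>t$, consider a clause on $n\ge t$ variables with one $t$-ary literal for each set of $t$ variables. It is $t$-wise guarded and has $\lambda_r=n$.

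(3) If all arities are below $r$, then every path is $r$-unguarded. A class of graphs has bounded path length exactly when it has bounded tree-depth~\cite[Chapter~6]{NO}.

(4) For each $q\ge2$, take the clauses on $q^2$ variables that have one $q$-ary literal for each set of $q$ variables. If $q\ge r$ then $\lambda_r\le r-1$, and otherwise $\lambda_r\le q^2<r^2$. The primal graph is complete, so every tree decomposition has a bag containing all variables. A fractional cover of this bag has weight at least $q$. Hence the fractional hypertree width~\cite{GM} is at least $q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:recall}]
Let $C\in\LL$ be $(i,j,\rho)$-accessible in $E$, and suppose $C\nvdash E$. It is enough to find a fragment of bounded size that has no match. Equation~\eqref{eq:conj} then holds on the support of the distribution, and the proof of Theorem~\ref{thm:alg} applies unchanged.

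For each input position, fix a \emph{supplier}: a position that holds the same variable in a literal of smaller depth. For $L\in C$, let $A_L$ be the least set of literals that contains $L$ and, with each literal, contains the literals in which its suppliers lie. Then $|A_L|\le b$, where $b=1+j+\dots+j^{i-1}$. Let $\Pi_L$ consist of the input positions of the literals in $A_L$ and their suppliers, so that $|\Pi_L|\le2jb$.

The fragment $(A_L,\Pi_L)$ has at most $\rho^b\le r$ matches in $E$. To see this, choose the images of its literals in order of depth. The constants at the input positions of each literal are already determined, which leaves at most $\rho$ choices. Let $E_L$ be the set of images of $L$ under these matches.

Take the fragment $(C',\Pi)$ given by Lemma~\ref{lem:fragment}, and add $A_L$ and $\Pi_L$ to it for every $L\in C'$. The size of the result is bounded in terms of $\LL$, $i$, $j$ and $\rho$. A match $\mu$ of the enlarged fragment would restrict to a match of $(A_L,\Pi_L)$, and so satisfy $\mu(L)\in E_L$, for every $L\in C'$. Its restriction to $C'$ would then contradict Lemma~\ref{lem:fragment}.
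\end{proof}

\end{document}
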